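\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\dto}{\stackrel{\mathrm d}{\to}}
\newcommand{\op}{\mathrm o_{\mathrm p}}
\newcommand{\Op}{\mathrm O_{\mathrm p}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bb}{\bm\beta}
\newcommand{\hb}{\hat{\bm\beta}_\lambda}
\newcommand{\bd}{\bm d}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bJ}{\bm J}
\newcommand{\bX}{\bm X}

\title{\large\bf A Short Derivation of the Bias Correction Term of the AIC\\
for the Non-Concave Penalized Likelihood Method}
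\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators such as the SCAD, the MCP and the Bridge depend on a tuning parameter, and choosing it by the AIC requires the asymptotic bias of the fitted log-likelihood.
Umezu and Ninomiya (2016) evaluated this bias in generalized linear models and showed that, in the sparse regime, the size of the active set estimates it consistently.
We give one short proof that covers all of their penalties and tuning rates.
It rests on the fact that the optimal value of the penalized likelihood is convex in the score, whether or not the penalty is convex.
No likelihood equation is used, and the bias formula is obtained without the oracle property.
The original theorem needs a uniformity in the sample size that its hypotheses leave unstated.
We prove it with that uniformity, find the bias without it, and give a necessary and sufficient condition for its conclusion in the sparse regime.

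\medskip\noindent
KEY WORDS: convex conjugate; information criterion; oracle property; tuning parameter; variable selection.
\end{abstract}

\section{Introduction}

The Lasso \citep{Tib96} and its non-convex relatives, the Bridge \citep{FraFri93}, the SCAD \citep{FanLi01} and the MCP \citep{Zha10}, select variables by setting some estimated coefficients to zero.
How many survive is decided by a tuning parameter $\lambda$.
To choose $\lambda$ in the manner of \citet{Aka73}, one has to know by how much the fitted log-likelihood overstates the log-likelihood of new data.

For the Lasso, this bias was evaluated by \citet{ZouHasTib07} in Gaussian regression and by \citet{NinKaw16} in generalized linear models.
\citet{Ume19} treated non-convex penalties by extending a convexity lemma of \citet{HjoPol93}.
\citet{UmeNin16}, hereafter UN, let the tuning parameter decay as $\lambda_n=n^{(\gamma_0-2)/2}\lambda$.
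Their main result (UN, Theorem 4 and the paragraph following it) concerns penalties of $\ell_1$-type.
For $\gamma_0\in(1,2)$, the asymptotic bias is the number of non-zero coefficients, and the size of the active set estimates it consistently.
For $\gamma_0=1$, a Gaussian expectation $K$ is added.
Their Theorem 7 is the counterpart for the Bridge.

The proof in UN has many stages.
It imports the limit theory of the likelihood and the consistency of the estimator, and then derives the rate of convergence and sparsity.
Two separate expansions of the likelihood equation, in the style of \citet{Zou06}, give asymptotic normality and selection consistency.
The case $\gamma_0=1$ goes through the extended Hjort--Pollard lemma instead.
Two more Taylor expansions give the bias, and the steps are adapted afterwards to the Bridge.

Our aim is to replace this chain with a single argument, based on two observations.
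First, the log-likelihood ratio is exactly a linear function of the score minus a non-random convex function.
This one identity gives the central limit theorem, the $n^{1/2}$-rate without a prior proof of consistency, and an expression for the bias with no remainder.
Second, every limit of the normalized estimator is a subgradient of one convex function at the limiting score.
A convex function is differentiable almost everywhere, so the limit is identified at once.
At the origin, the rescaled penalty only has to converge pointwise, and its limit may be non-convex or infinite.
This is why the cases need not be separated.

The ingredients have precedents.
The expression for the bias is the covariance penalty of \citet{Efr86}.
The rescaling is that of \citet{KniFu00}, and localization by convexity is as in \citet{HjoPol93}.
For sparsity we keep, in shortened form, the comparison used by UN, which goes back to \citet{FanLi01}.
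That solutions of non-convex penalized problems are subgradients of a convex function is known from \citet{Asp69} and \citet{GriNik20}.
\citet{HanSok14} used this for degrees of freedom in Gaussian least squares, and \citet{Liu26} used it for non-convex M-estimators.
Our passage to the limit is a variant of the stability of subgradients in \citet[Theorem 24.5]{Roc70}.
What is contributed here is the proof of the results of UN by these means, together with their exact range of validity.

That range needs a comment.
UN assume that the penalty behaves like $\lambda_n|\beta|$ near the origin for each $n$, but they use this uniformly in $n$.
Under the uniform reading we obtain their formulas exactly as stated.
Under the literal reading both formulas can fail, and we obtain the correct value.
The distinction is immaterial for the SCAD and the MCP when $\gamma_0\in(1,2)$, but it changes $K$ when $\gamma_0=1$.
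The latter agrees with the limit law of the SCAD found by \citet{PotLee09} in the Gaussian location model.

Section \ref{sec:set} fixes the model and the conditions.
Section \ref{sec:asy} finds the limit of the estimator, Section \ref{sec:ic} evaluates the bias, and Section \ref{sec:bridge} checks the conditions for the Bridge.
In these sections each statement is proved by the text that precedes it.
Section \ref{sec:con} concludes.
The Appendix contains the counterexamples and the necessity of the conditions, and is not needed for the main proof.

\section{Setting and assumptions}\label{sec:set}

Let $\by_1,\dots,\by_n$ be independent observations from an $r$-dimensional natural exponential family, with log-likelihoods
\[
g_i(\bb)=\by_i\T\bX_i\bb-a(\bX_i\bb)+b(\by_i).
\]
The $\bX_i$ are known $r\times p$ matrices, and $\bb$ ranges over an open convex set $\mathcal B\subset\mathbb R^p$ containing the true value $\bb^*$.
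The function $a$ is smooth and convex on the interior $\Theta^\circ$ of the natural parameter space.
Primes denote gradients and Hessians, and $\bJ_n(\bb)=n^{-1}\sum_{i=1}^n\bX_i\T a''(\bX_i\bb)\bX_i$.
Of the design conditions in UN we need only the following.
\begin{itemize}
\item[(C1)] The $\bX_i$ lie in a compact set $\mathcal X$, and $\bX\bb\in\Theta^\circ$ for $\bX\in\mathcal X$, $\bb\in\mathcal B$.
\item[(C2)] $\bJ_n(\bb^*)$ tends to a positive definite matrix $\bJ$.
\end{itemize}
The estimator with penalty $\eta_n$ is
\begin{equation}\label{eq:est}
\hb\in\operatorname*{argmin}_{\bb\in\mathcal B}\Bigl\{-\sum_{i=1}^n g_i(\bb)+n\sum_{j=1}^p\eta_n(\beta_j)\Bigr\}.
\end{equation}
Any measurable choice is allowed, and \eqref{eq:est} need only hold with probability tending to one.

Put $\cJ^{(1)}=\{j;\ \beta_j^*=0\}$, $\cJ^{(2)}=\{j;\ \beta_j^*\ne0\}$ and $\hat\cJ^{(2)}=\{j;\ \hat\beta_{\lambda,j}\ne0\}$.
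Superscripts $(k)$ and $(kl)$ denote the blocks of vectors and matrices indexed by $\cJ^{(k)}$ and $\cJ^{(l)}$, and
\[
\bJ^{(1|2)}=\bJ^{(11)}-\bJ^{(12)}\bJ^{(22)-1}\bJ^{(21)},\qquad
\bx^{(1|2)}=\bx^{(1)}-\bJ^{(12)}\bJ^{(22)-1}\bx^{(2)}.
\]
Near the origin we describe the penalty by
\[
\rho_n(t)=n\,\eta_n(n^{-1/2}t),\qquad m_n=\inf_{0<t\le1}\rho_n(t)/t .
\]
Our conditions on it are as follows.
\begin{itemize}
\item[(A1)] $\eta_n$ is a non-decreasing function of $|\beta|$ with $\eta_n(0)=0$, and $\eta_n\to0$ pointwise.
\item[(A2)] For $j\in\cJ^{(2)}$, on a fixed neighborhood of $\beta^*_j$, the derivative $n^{1/2}\eta_n'$ exists for large $n$ and converges uniformly to a continuous function.
\item[(A3)] $\rho_n(t)\to\rho(t)\in[0,\infty]$ for every $t$.
\end{itemize}
Define $\bd$ by $d_j=\lim n^{1/2}\eta_n'(\beta_j^*)$ for $j\in\cJ^{(2)}$ and $\bd^{(1)}=\bm0$.
If $m_n\to\infty$, then (A3) holds with $\rho=\infty$ off the origin.
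In any case (A3) holds along a subsequence, by Helly's selection theorem for monotone functions.
All our arguments apply along subsequences, so (A3) loses no generality when the asymptotic bias exists.

Let us compare these with the conditions of UN.
An $\ell_1$-type penalty has $\lambda_n=n^{(\gamma_0-2)/2}\lambda$ with $\lambda>0$ and $\gamma_0\in[1,2)$, and satisfies the following.
\begin{itemize}
\item[(P1)] $\eta_n$ is a non-decreasing function of $|\beta|$, differentiable except at $0$.
\item[(P2)] $\eta_n(0)=0$, and $\eta_n(\beta)/|\beta|\to\lambda_n$ as $\beta\to0$.
\item[(P3)] $\eta_n\to0$ pointwise.
\item[(P4)] For some $\tau>0$, $\eta_n'$ vanishes on $\{|\beta|\ge\tau\lambda_n\}$.
\item[(P5)] $\eta_n''\to0$ pointwise off the origin.
\end{itemize}
These imply (A1), and (A2) with $\bd=\bm0$.
In their Section 3.2 and Appendix A, UN apply (P2) in the uniform form
\begin{itemize}
\item[(P2$^*$)] $\eta_n(\beta_n)/(\lambda_n|\beta_n|)\to1$ whenever $0\ne\beta_n=\mathrm O(n^{-1/2})$.
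\end{itemize}
This says that $\rho_n(t)\sim n^{(\gamma_0-1)/2}\lambda|t|$ uniformly for bounded $t\neq0$.
Hence (P2$^*$) gives
\begin{equation}\label{eq:cases}
m_n\to\infty\quad\text{if }\gamma_0\in(1,2),\qquad\quad
\rho(t)=\lambda|t|\quad\text{if }\gamma_0=1.
\end{equation}
The SCAD and the MCP have the form $\eta_n(\beta)=\lambda_n^2\varphi(\beta/\lambda_n)$, with $\varphi(x)/|x|\to1$ as $x\to0$.
They satisfy (P2$^*$) when $\gamma_0\in(1,2)$.
When $\gamma_0=1$, they satisfy (A3) with $\rho(t)=\lambda^2\varphi(t/\lambda)$ instead.

Conditions (C1), (C2), (A1) and (A2) are in force from now on.
Besides the basic theory of weak convergence, the main proof uses two classical facts.
\begin{itemize}
\item[(F1)] If the moment generating functions of random vectors converge pointwise to that of a normal vector, the vectors converge to it in distribution (\citealp{Cur42}, with the Cram\'er--Wold device).
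\item[(F2)] A finite convex function $V$ on $\mathbb R^p$ is differentiable at Lebesgue almost every $\bx$.
At such a point, $V'(\bx)$ is the only subgradient, that is, the only $\bv$ with $V(\bw)\ge V(\bx)+(\bw-\bx)\T\bv$ for all $\bw$ \citep[Theorems 25.1 and 25.5]{Roc70}.
\end{itemize}

\section{Asymptotic behavior}\label{sec:asy}

\subsection{Preparation}

Let $\bs_n=n^{-1/2}\sum_{i=1}^n g_i'(\bb^*)$ and $\bu_n=n^{1/2}(\hb-\bb^*)$.
The Hessian of $g_i$ does not involve $\by_i$.
Therefore, for $\bu\in n^{1/2}(\mathcal B-\bb^*)$,
\begin{equation}\label{eq:id}
\sum_{i=1}^n\{g_i(\bb^*+n^{-1/2}\bu)-g_i(\bb^*)\}=\bs_n\T\bu-D_n(\bu),
\end{equation}
where $D_n$ is the \emph{non-random} convex function with $D_n(\bm0)=0$, $D_n'(\bm0)=\bm0$ and $D_n''(\bu)=\bJ_n(\bb^*+n^{-1/2}\bu)$.
The $\bJ_n$ are equicontinuous at $\bb^*$ by (C1).
So (C2) gives $D_n''\to\bJ$ uniformly on bounded sets.
It also gives $c,\delta>0$ such that $D_n(\bu)\ge c\|\bu\|^2$ for $\|\bu\|\le\delta n^{1/2}$ and large $n$.

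A likelihood ratio has mean one, so \eqref{eq:id} shows that
\[
\E[\exp(\bs_n\T\bu)]=\exp D_n(\bu)\to\exp(\bu\T\bJ\bu/2).
\]
By (F1), $\bs_n\dto\bs\sim\mathrm N(\bm0,\bJ)$.

Again by \eqref{eq:id}, $\bu_n$ maximizes $\bs_n\T\bu-Q_n(\bu)-R_n(\bu)$, where
\[
Q_n(\bu)=D_n(\bu)+n\sum_{j\in\cJ^{(2)}}\{\eta_n(\beta_j^*+n^{-1/2}u_j)-\eta_n(\beta_j^*)\},\qquad
R_n(\bu)=\sum_{j\in\cJ^{(1)}}\rho_n(u_j).
\]
With $Q(\bu)=\bu\T\bJ\bu/2+\bd\T\bu$, condition (A2) yields
\begin{equation}\label{eq:Q}
Q_n\to Q\quad\text{and}\quad Q_n'\to Q'\quad\text{uniformly on bounded sets.}
\end{equation}

Next we bound $\bu_n$, taking $\delta$ small and $n$ large.
If $\|\bu\|\le\delta n^{1/2}$, then (A2) gives $Q_n(\bu)\ge c\|\bu\|^2-C\|\bu\|$ for a constant $C\ge0$.
If $\|\bu\|>\delta n^{1/2}$, convexity gives $D_n(\bu)\ge c\delta n^{1/2}\|\bu\|\ge c\delta^2n$.
The penalty part of $Q_n$ is at least $-n\sum_j\eta_n(\beta_j^*)=-\mathrm o(n)$, so in this case $Q_n(\bu)\ge c\delta n^{1/2}\|\bu\|/2$.
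Since $R_n\ge0$, comparing $\bu_n$ with $\bm0$ gives $Q_n(\bu_n)\le\|\bs_n\|\|\bu_n\|$.
This excludes the second case whenever $\|\bs_n\|<c\delta n^{1/2}/2$, and the first case gives the bound below.

\begin{lem}\label{lem:rate}
We have $\bs_n\dto\bs\sim\mathrm N(\bm0,\bJ)$, and $\|\bu_n\|\le(\|\bs_n\|+C)/c$ with probability tending to one.
In particular, $\bu_n=\Op(1)$.
\end{lem}

\subsection{Sparsity}

Fix $M\ge1$ and suppose that $\|\bs_n\|\le M$ and $\|\bu_n\|\le M$.
By \eqref{eq:Q}, for large $n$ the function $\bs_n\T\bu-Q_n(\bu)$ is Lipschitz on $\{\|\bu\|\le M\}$, with a constant $L$ depending only on $M$.
Monotonicity gives $\rho_n(t)\ge m_n|t|/M$ for $|t|\le M$.
Comparing $\bu_n$ with $(\bm0,\bu_n^{(2)})$, we get
\[
m_n\|\bu_n^{(1)}\|/M\le R_n(\bu_n)\le L\|\bu_n^{(1)}\|.
\]
Thus $\bu_n^{(1)}=\bm0$ as soon as $m_n>ML$.
As $M$ is arbitrary, Lemma \ref{lem:rate} gives the following.

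\begin{thm}[Sparsity]\label{thm:sparse}
If $m_n\to\infty$, then $\Prob(\hb^{(1)}=\bm0)\to1$.
\end{thm}

\subsection{Asymptotic distribution}

Assume (A3), put $R(\bu)=\sum_{j\in\cJ^{(1)}}\rho(u_j)$, and define
\[
V(\bx)=\sup_{\bu\in\mathbb R^p}\{\bx\T\bu-Q(\bu)-R(\bu)\}.
\]
This is finite, because $R\ge R(\bm0)=0$ and $\bJ$ is positive definite.
It is convex, being a supremum of affine functions.

The main step is deterministic.
Suppose that $\bv_n$ maximizes $\bx_n\T\bu-Q_n(\bu)-R_n(\bu)$ and that $(\bx_n,\bv_n)\to(\bx,\bv)$, possibly along a subsequence.
Compare $\bv_n$ with a fixed $\bu$, let $n\to\infty$, and optimize over $\bu$.
This gives the second inequality in
\[
R(t\bv)\le\limsup_{n\to\infty}R_n(\bv_n)\le\bx\T\bv-Q(\bv)-V(\bx)\qquad(0<t<1).
\]
The first follows from monotonicity, since $t|v_j|\le|v_{n,j}|$ for large $n$.
Insert this bound into $V(\bw)\ge t\bw\T\bv-Q(t\bv)-R(t\bv)$ and let $t\uparrow1$.
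We obtain
\[
V(\bw)\ge V(\bx)+(\bw-\bx)\T\bv\qquad\text{for all }\bw,
\]
so $\bv$ is a subgradient of $V$ at $\bx$.

By Lemma \ref{lem:rate}, $(\bs_n,\bu_n)$ is tight.
Let $(\bs,\hat\bu)$ be its weak limit along a subsequence, and let $(\bx,\bv)$ be in the support of this limit.
By the portmanteau theorem, each open ball around $(\bx,\bv)$ eventually contains $(\bs_n,\bu_n)$ with probability bounded away from zero.
Hence $(\bx,\bv)$ is a limit of pairs $(\bx_n,\bv_n)$ as above, and so $\hat\bu$ is almost surely a subgradient of $V$ at $\bs$.
Since $\bs$ has a density, (F2) gives $\hat\bu=V'(\bs)$ almost surely.
The limit law is the same for every subsequence, so the whole sequence converges.

To write $V'$ in blocks, maximize the quadratic in $\bu^{(2)}$ first:
\begin{align}
V(\bx+\bd)&=\bx^{(2)\mathrm T}\bJ^{(22)-1}\bx^{(2)}/2+W(\bx^{(1|2)}),\notag\\
W(\bw)&=\sup_{\bu^{(1)}}\Bigl\{\bw\T\bu^{(1)}-\bu^{(1)\mathrm T}\bJ^{(1|2)}\bu^{(1)}/2-\sum_{j\in\cJ^{(1)}}\rho(u_j)\Bigr\}.\label{eq:W}
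\end{align}
The chain rule now gives the limit explicitly.

\begin{thm}[Asymptotic distribution]\label{thm:dist}
Under (A3), $(\bs_n,\bu_n)\dto(\bs,\hat\bu)$, where
\begin{equation}\label{eq:uhat}
\hat\bu^{(1)}=W'\bigl((\bs-\bd)^{(1|2)}\bigr),\qquad
\hat\bu^{(2)}=\bJ^{(22)-1}\bigl(\bs^{(2)}-\bd^{(2)}-\bJ^{(21)}\hat\bu^{(1)}\bigr).
\end{equation}
\end{thm}

If $\rho=\infty$ off the origin, then $W=0$ and $\hat\bu^{(1)}=\bm0$.
If $\rho$ is finite and continuous, the supremum in \eqref{eq:W} is attained, and any maximizer is a subgradient of $W$.
For $\bd=\bm0$ we then have, almost surely,
\begin{equation}\label{eq:argmin}
\hat\bu^{(1)}=\operatorname*{argmin}_{\bu^{(1)}}\Bigl\{\bu^{(1)\mathrm T}\bJ^{(1|2)}\bu^{(1)}/2-\bu^{(1)\mathrm T}\bs^{(1|2)}+\sum_{j\in\cJ^{(1)}}\rho(u_j)\Bigr\}.
\end{equation}
In both cases of \eqref{eq:cases}, $\hat\bu=T(\bs)$ for a continuous map $T$.
Indeed, $T$ is affine in the first case, and in the second the problem \eqref{eq:argmin} is strongly convex, so its solution is Lipschitz in $\bs$.
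The continuous mapping theorem then gives $\bu_n=T(\bs_n)+\op(1)$, which is Theorem 2 of UN.

\subsection{Variable selection consistency}

By Lemma \ref{lem:rate}, $\hb$ is consistent, so $\hat\cJ^{(2)}\supset\cJ^{(2)}$ with probability tending to one.
The opposite inclusion is Theorem \ref{thm:sparse}.

\begin{thm}[Variable selection consistency]\label{thm:vsc}
If $m_n\to\infty$, then $\Prob(\hat\cJ^{(2)}=\cJ^{(2)})\to1$.
\end{thm}

\section{Information criterion}\label{sec:ic}

Let $\tilde g_i$ and $\tilde\bs_n$ be the log-likelihoods and the score of an independent copy of the data.
An AIC adds to $-2\sum_i g_i(\hb)$ twice an estimate of the mean of
\[
z_n=\sum_{i=1}^n\{g_i(\hb)-g_i(\bb^*)\}-\sum_{i=1}^n\{\tilde g_i(\hb)-\tilde g_i(\bb^*)\}.
\]
As in UN, the \emph{asymptotic bias} is $\E[z^{\rm limit}]$, where $z_n\dto z^{\rm limit}$.

Apply \eqref{eq:id} to both samples.
The function $D_n$ is the same for both and cancels.
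Under (A3), Theorem \ref{thm:dist} therefore gives
\[
z_n=\bu_n\T(\bs_n-\tilde\bs_n)\dto z^{\rm limit}=\hat\bu\T(\bs-\tilde\bs),
\]
where $\tilde\bs$ is an independent copy of $\bs$.
The bound in Lemma \ref{lem:rate} passes to the limit as $\|\hat\bu\|\le(\|\bs\|+C)/c$.
So $z^{\rm limit}$ is integrable, and $\E[\hat\bu\T\tilde\bs]=0$ by independence.
Finally, by \eqref{eq:uhat},
\[
\hat\bu\T\bs=\bs^{(2)\mathrm T}\bJ^{(22)-1}(\bs^{(2)}-\bd^{(2)})+\hat\bu^{(1)\mathrm T}\bs^{(1|2)}.
\]
The first term has mean $|\cJ^{(2)}|$, because $\bs^{(2)}\sim\mathrm N(\bm0,\bJ^{(22)})$.
Together with \eqref{eq:cases}, \eqref{eq:argmin} and Theorem \ref{thm:vsc}, this proves the main theorem.

\begin{thm}[Asymptotic bias]\label{thm:main}
Under (C1), (C2) and (A1)--(A3), the limit $z^{\rm limit}$ exists and
\[
\E[z^{\rm limit}]=|\cJ^{(2)}|+K,\qquad K=\E[\hat\bu^{(1)\mathrm T}\bs^{(1|2)}].
\]
In particular, the following hold.
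\begin{itemize}
\item[(i)] Suppose that $m_n\to\infty$, as is the case under (P2$^*$) with $\gamma_0\in(1,2)$.
Then $\E[z^{\rm limit}]=|\cJ^{(2)}|$, and $|\hat\cJ^{(2)}|$ equals this value with probability tending to one.
\item[(ii)] Under (P2$^*$) with $\gamma_0=1$ and $\bd=\bm0$, the vector $\hat\bu^{(1)}$ in $K$ is the minimizer \eqref{eq:argmin} with the penalty $\lambda\|\bu^{(1)}\|_1$.
\item[(iii)] For the SCAD and the MCP with $\gamma_0=1$, it is the minimizer \eqref{eq:argmin} with $\rho(t)=\lambda^2\varphi(t/\lambda)$.
\end{itemize}
\end{thm}

Parts (i) and (ii) are the two cases of Theorem 4 in UN, with the consistency of the bias correction term.
Part (iii) corrects its application to the SCAD and the MCP at $\gamma_0=1$.
In case (i) we arrive at the criterion proposed by UN,
\begin{equation}\label{eq:aic}
\mathrm{AIC}_\lambda=-2\sum_{i=1}^n g_i(\hb)+2|\hat\cJ^{(2)}|.
\end{equation}

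\section{AIC for the Bridge estimator}\label{sec:bridge}

Let $\eta_n(\beta)=\lambda_n|\beta|^\gamma$ with $0<\gamma<\gamma_0\le1$.
Condition (A1) is clear, and
\[
n^{1/2}\eta_n'(\beta)=n^{(\gamma_0-1)/2}\lambda\gamma\sgn(\beta)|\beta|^{\gamma-1},\qquad
\rho_n(t)=n^{(\gamma_0-\gamma)/2}\lambda|t|^\gamma .
\]
Hence (A2) holds and $m_n=n^{(\gamma_0-\gamma)/2}\lambda\to\infty$.
The results above apply as they stand and give Theorems 5--7 of UN.

\begin{thm}
Under (C1) and (C2), the Bridge estimator with $\gamma_0\in(\gamma,1]$ satisfies $\Prob(\hat\cJ^{(2)}=\cJ^{(2)})\to1$ and
\[
n^{1/2}(\hb^{(2)}-\bb^{*(2)})=\bJ^{(22)-1}(\bs_n^{(2)}-\bd^{(2)})+\op(1).
\]
Here, for $j\in\cJ^{(2)}$, $d_j=0$ if $\gamma_0<1$ and $d_j=\lambda\gamma\sgn(\beta_j^*)|\beta_j^*|^{\gamma-1}$ if $\gamma_0=1$.
The asymptotic bias is $|\cJ^{(2)}|$, and $|\hat\cJ^{(2)}|$ in \eqref{eq:aic} estimates it consistently.
\end{thm}

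\section{Conclusion and future work}\label{sec:con}

The results of UN follow from the identity \eqref{eq:id} and three comparisons of the objective function.
Comparison with the true value gives the rate.
Comparison with a fixed point gives the limit law and hence the bias.
Comparison with the point whose null coordinates are set to zero gives sparsity, and hence the consistency of the bias correction term.
The penalty affects the limit only through $\rho$ and $\bd$.

Like UN, we have kept $p$ and $\bb^*$ fixed and have defined the bias through the limit in distribution.
When $K>0$, we make no claim that a plug-in estimator of the bias is consistent.
The identity \eqref{eq:id} and the convexity of the optimal value hold in every dimension, and it would be of interest to exploit them when $p$ grows with $n$.

\appendix
\section{Necessity of the conditions at the origin}

Two examples show that (P1)--(P5), read literally, imply neither formula of UN.
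Both use the MCP,
\[
\eta_n(\beta)=\int_0^{|\beta|}(\lambda_n-x/\kappa_n)_+\,\mathrm dx,
\]
which satisfies (P1)--(P5) for any bounded sequence $\kappa_n>0$.

First let $\gamma_0\in(1,2)$ and $\kappa_n=\exp(-1/\lambda_n)$.
Then $\rho_n\le n\kappa_n\lambda_n^2/2\to0$, so $\rho=0$ and $\hat\bu=\bJ^{-1}\bs$.
The asymptotic bias is $p$, whatever the value of $|\cJ^{(2)}|$.

Next let $\gamma_0=1$ and $\kappa_n=2$, with $y_i\sim\mathrm N(\beta,1)$ and $\beta^*=0$.
Then $s\sim\mathrm N(0,1)$, and \eqref{eq:argmin} gives $\hat u=\sgn(s)\min\{|s|,2(|s|-\lambda)_+\}$.
The formula of UN uses $\sgn(s)(|s|-\lambda)_+$ instead, which is strictly smaller in modulus when $|s|>\lambda$.
For $\lambda=1$, the bias $\E[s\hat u]$ is $2\Prob(|s|>1)-\Prob(|s|>2)\approx0.589$, whereas their formula gives $\Prob(|s|>1)\approx0.317$.

In fact, at $\gamma_0=1$ condition (P4) makes $\rho_n$ constant on $[\tau\lambda,\infty)$, and so it is incompatible with (P2$^*$).
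Theorem \ref{thm:main}(ii) assumes only the weaker condition (A2) with $\bd=\bm0$.
It applies, for example, to the MCP with $\kappa_n=n^{1/4}$.

Finally, Theorem \ref{thm:main}(i) covers every $\ell_1$-type penalty for which its conclusion is true.

\begin{prop}
Assume (C1), (C2) and (P1)--(P4), and let $\cJ^{(1)}$ be non-empty.
\begin{itemize}
\item[(a)] The asymptotic bias exists and equals $|\cJ^{(2)}|$ if and only if $\rho_n(t)\to\infty$ for every $t\ne0$.
\item[(b)] This holds together with $\Prob(|\hat\cJ^{(2)}|=|\cJ^{(2)}|)\to1$ if and only if $m_n\to\infty$.
\end{itemize}
\end{prop}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}, since $\hat\bu^{(1)}=\bm0$ when $\rho=\infty$ off the origin.
For necessity, fix $j\in\cJ^{(1)}$ and recall that $\bd=\bm0$.

(a) Suppose that $\rho_n(t)\not\to\infty$ for some $t>0$.
By Helly's theorem, (A3) holds along a subsequence with $\rho(t)<\infty$.
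Then $W\ge W(\bm0)=0$, and $W(\bw)\ge tw_j-\text{const}$, so $W$ is positive on a half-space.
Convexity gives $\bw\T W'(\bw)\ge W(\bw)$.
Since $\bs^{(1|2)}\sim\mathrm N(\bm0,\bJ^{(1|2)})$ is non-degenerate, $K\ge\E[W(\bs^{(1|2)})]>0$.

(b) Suppose that both conclusions hold but $m_n<M$ along a subsequence.
Choose $t_n\in(0,1]$ with $\rho_n(t_n)\le Mt_n$.
With probability tending to one, $\hat\cJ^{(2)}$ contains $\cJ^{(2)}$ and has the same size, so $\bu_n^{(1)}=\bm0$.
Compare $\bu_n$ with the vector obtained by adding $t_n$ to its $j$-th coordinate, and divide by $t_n$.
By \eqref{eq:Q} and the mean value theorem,
\[
s_{n,j}-(\bJ\bu_n)_j\le M+J_{jj}+\op(1).
\]
By (a) and Theorem \ref{thm:dist}, the left-hand side converges in distribution to the non-degenerate normal variable $s^{(1|2)}_j$.
This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akaike(1973)]{Aka73}
Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281. Akad\'emiai Kiad\'o.

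\bibitem[Asplund(1969)]{Asp69}
Asplund, E. (1969). \v Ceby\v sev sets in Hilbert space. \emph{Trans. Amer. Math. Soc.} \textbf{144}, 235--240.

\bibitem[Curtiss(1942)]{Cur42}
Curtiss, J. H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.} \textbf{13}, 430--433.

\bibitem[Efron(1986)]{Efr86}
Efron, B. (1986). How biased is the apparent error rate of a prediction rule? \emph{J. Amer. Statist. Assoc.} \textbf{81}, 461--470.

\bibitem[Fan and Li(2001)]{FanLi01}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{96}, 1348--1360.

\bibitem[Frank and Friedman(1993)]{FraFri93}
Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. \emph{Technometrics} \textbf{35}, 109--135.

\bibitem[Gribonval and Nikolova(2020)]{GriNik20}
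Gribonval, R. and Nikolova, M. (2020). A characterization of proximity operators. \emph{J. Math. Imaging Vision} \textbf{62}, 773--789.

\bibitem[Hansen and Sokol(2014)]{HanSok14}
Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

\bibitem[Hjort and Pollard(1993)]{HjoPol93}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report.

\bibitem[Knight and Fu(2000)]{KniFu00}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Ann. Statist.} \textbf{28}, 1356--1378.

\bibitem[Liu et~al.(2026)]{Liu26}
Liu, S. X., Adhikari, T. and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

\bibitem[Ninomiya and Kawano(2016)]{NinKaw16}
Ninomiya, Y. and Kawano, S. (2016). AIC for the Lasso in generalized linear models. \emph{Electron. J. Stat.} \textbf{10}, 2537--2560.

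\bibitem[P\"otscher and Leeb(2009)]{PotLee09}
P\"otscher, B. M. and Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. \emph{J. Multivariate Anal.} \textbf{100}, 2065--2082.

\bibitem[Rockafellar(1970)]{Roc70}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Tibshirani(1996)]{Tib96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{58}, 267--288.

\bibitem[Umezu and Ninomiya(2016)]{UmeNin16}
Umezu, Y. and Ninomiya, Y. (2016). On the consistency of the bias correction term of the AIC for the non-concave penalized likelihood method. arXiv:1603.07843.

\bibitem[Umezu et~al.(2019)]{Ume19}
Umezu, Y., Shimizu, Y., Masuda, H. and Ninomiya, Y. (2019). AIC for the non-concave penalized likelihood method. \emph{Ann. Inst. Statist. Math.} \textbf{71}, 247--274. Preprint (2015): arXiv:1509.01688.

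\bibitem[Zhang(2010)]{Zha10}
Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} \textbf{38}, 894--942.

\bibitem[Zou(2006)]{Zou06}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{101}, 1418--1429.

\bibitem[Zou et~al.(2007)]{ZouHasTib07}
Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.} \textbf{35}, 2173--2192.

\end{thebibliography}
\end{document}
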